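\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CSP}{\ensuremath{\textsc{CSP}}}
\newcommand{\QCSP}{\ensuremath{\textsc{QCSP}}}
\newcommand{\LMC}{\ensuremath{\mathrm{Lin}\mbox{-}\textsc{MC}}}
\newcommand{\HMC}{\ensuremath{h\mbox{-}\textsc{MC}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\FO}{\ensuremath{\mathbf{FO}}}
\newcommand{\tuple}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\fap}{\forall^{+}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\Or}{\mathrm{Or}}
\newcommand{\Nand}{\mathrm{Nand}}
\newcommand{\Var}{\mathrm{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

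\title{\Large\bf A Dichotomy for Model Checking with Restricted Quantifiers\\ on Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model checking, on a fixed finite relational structure $A$, for sentences in which existential conjunctive logic alternates with its dual. These are the quantified constraint problems in which every quantifier, universal as well as existential, may be restricted by a conjunction of atoms of $A$. We prove that the problem is always in \Ptime\ or \Pspace-complete. It is in \Ptime\ if a certain computable expansion of $A$ by unary relations has a Mal'tsev polymorphism, and \Pspace-complete otherwise. This condition is strictly stronger than having a Mal'tsev polymorphism, and strictly weaker than the tractability criterion for counting constraint satisfaction. For structures with equality, it holds exactly when the reduced power $A^\omega/\mathrm{Fin}$ is stable.
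\end{abstract}

\section{Introduction}

Fix a finite structure $A$ and a logic $\mathcal{L}$. The \emph{model checking problem} for $\mathcal{L}$ on $A$ is to decide whether a given sentence of $\mathcal{L}$ is true in $A$; its complexity is an \emph{expression complexity} in the sense of Vardi \cite{Vardi}. Martin \cite{Martin} considered this problem for the fragments of first-order logic \FO\ that arise from a choice of symbols among $\neg,\wedge,\vee,\exists,\forall,=$. The fragment $\{\wedge,\exists\}$-\FO\ gives the constraint satisfaction problem $\CSP(A)$, now known to be in \Ptime\ or \NP-complete \cite{BulatovCSP,ZhukCSP}. The fragment $\{\wedge,\vee,\exists,\forall\}$-\FO\ was classified in \cite{MM}. A central device of \cite{Martin} is duality: a sentence of $\{\vee,\forall\}$-\FO, read on the complement $\overline{A}$, is the negation of a sentence of $\{\wedge,\exists\}$-\FO\ read on $A$.

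In \cite{Martin} the two dual logics are treated one at a time. We ask what happens when they take turns. Consider sentences
\begin{equation}\label{eq:game}
\exists \tuple{v}_1\,\big(G_1 \wedge \forall \tuple{v}_2\,\big(G_2 \rightarrow \exists \tuple{v}_3\,(G_3 \wedge \cdots)\big)\big),
\end{equation}
where each $G_i$ is a conjunction of atoms in the variables introduced so far, and the number of layers is unbounded. The existential layers belong to $\{\wedge,\exists\}$-\FO\ on $A$, and the universal layers to $\{\vee,\forall\}$-\FO\ on $\overline{A}$. Such a sentence describes a game in which both players must obey constraints from $A$, and a player who cannot do so loses. Up to rewriting, these are the sentences of $\{\neg,\wedge,\exists\}$-\FO\ in which the left conjunct of every conjunction is an atom. We call them \emph{linear}, and write $\LMC(A)$ for their model checking problem on $A$.

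If the restriction on conjunctions is dropped, we obtain all of \FO, which is \Pspace-complete unless every relation of $A$ is empty or full \cite{Martin}. If instead the universal player is given no constraints, we obtain the quantified constraint satisfaction problem $\QCSP(A)$. Its complexities include \coNP-complete, $\mathsf{DP}$-complete and $\Theta_2^p$-complete \cite{ZM}. We show that the logic lying between these two has a simple classification. For every finite relational structure $A$, with or without equality, $\LMC(A)$ is in \Ptime\ if a computable expansion $A^*$ of $A$ by unary relations has a Mal'tsev polymorphism, and is \Pspace-complete otherwise. In the latter case, every level of the polynomial hierarchy is reached with a bounded number of negations.

The dividing line falls strictly between two familiar ones. Every structure that meets the tractability criterion for the counting \CSP\ \cite{BulatovCounting,DR} meets our condition, but not conversely. Our condition implies that $A$ has a Mal'tsev polymorphism, but there is a four-element Mal'tsev structure for which $\LMC$ is \Pspace-complete. For structures with equality the condition has a model-theoretic meaning: it says that the reduced power $A^\omega/\mathrm{Fin}$ is stable.

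Sentences of the form (\ref{eq:game}) were introduced into constraint programming, under the name $\QCSP^+$, by Benedetti, Lallouet and Vautard \cite{BLV}, and Bodlaender's sequential colouring game \cite{Bodlaender} is a special case of $\LMC(K_n)$. We know of no earlier classification over all finite structures. Three works come closest. Bodirsky and Chen \cite{BC} classified quantified constraints in which each variable may be restricted to an arbitrary subset of the domain; those restrictions do not depend on earlier moves. Bova, Chen and Valeriote \cite{BCV} studied containment of primitive positive formulae on a fixed structure, which is the case of a single negation. Haase, Mansutti and Pouly \cite{HMP} gave sufficient conditions for the tractability of $\{\neg,\wedge,\exists\}$-sentences, not necessarily linear, with a \emph{fixed} number of negations. From them we borrow the algorithmic use of Hausdorff's difference normal form. Our other main tool is the class of $h$-formulae, introduced by Palyutin \cite{Palyutin} for the study of reduced products.

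Section 2 contains the definitions. Section 3 gives the algorithm and Section 4 the hardness proof. In Section 5 we assemble the dichotomy and relate it to stability. Section 6 treats small structures and graphs, and makes the comparison with counting. We close with some questions.

\section{Preliminaries}

Structures are non-empty and relational, over a finite signature, and are finite except in Section~\ref{sec:stable}. Following \cite{Martin}, we write $|A|$ for the universe of $A$ and $||A||$ for its size. Equality is available only if it is listed among the relations of $A$; the expansion of $A$ by equality is $(A,=)$. An \emph{atom} is a formula $R(v_1,\ldots,v_r)$ or the constant $\top$. A formula written $\varphi(\tuple{u},\tuple{v})$ need not mention all of the displayed variables. Equivalence and implication of formulae refer to the structure under discussion. Reductions are polynomial-time many-one.

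A \emph{pp-formula} is built from atoms with $\wedge$ and $\exists$. A \emph{prefix} is a string of operators of the three kinds
\[ \alpha\,\wedge \quad (\alpha \mbox{ an atom}), \qquad \exists v, \qquad \neg, \]
each having everything to its right as its scope. A \emph{linear formula} is a prefix followed by an atom. Moving the quantifiers outwards between consecutive negations gives the form (\ref{eq:game}). The atom $\top$ is only a convenience: if $A$ has a non-empty relation $R$, we may delete the operators $\top\wedge$ and replace a final $\top$ by $\exists \tuple{v}\,R(\tuple{v})$.

We use the quantifier
\[ \fap \tuple{v}\,(\varphi \rightarrow \psi) \ := \ \exists \tuple{v}\,\varphi \ \wedge\ \forall \tuple{v}\,(\varphi \rightarrow \psi), \]
and call $\varphi$ its \emph{guard}. The \emph{$h$-formulae} \cite{Palyutin} are built from atoms with $\wedge$, $\exists$ and $\fap$, where both $\varphi$ and $\psi$ may be arbitrary $h$-formulae. Quantifiers over tuples reduce to quantifiers over single variables, because
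\begin{equation}\label{eq:split}
\fap v\,\tuple{w}\,(\varphi \rightarrow \psi) \ \equiv \ \fap v\,\big(\exists \tuple{w}\,\varphi \rightarrow \fap \tuple{w}\,(\varphi \rightarrow \psi)\big).
\end{equation}
Let $\HMC(A)$ be the model checking problem for $h$-sentences on $A$, with $\fap$ as a primitive symbol. Both $\LMC(A)$ and $\HMC(A)$ are in \Pspace, by recursive evaluation.

The \emph{fibre} of $\varphi(\tuple{u},\tuple{v})$ over a tuple $\tuple{x}$ is $\varphi[\tuple{x}]:=\{\tuple{y} : A \models \varphi(\tuple{x},\tuple{y})\}$. We use the same notation for binary relations. A formula is \emph{rectangular} on $A$ if, for every division of its variables into $\tuple{u}$ and $\tuple{v}$, any two fibres are equal or disjoint. A \emph{Mal'tsev polymorphism} of $A$ is a homomorphism $m:A^3 \rightarrow A$ such that $m(x,y,y)=m(y,y,x)=x$ for all $x,y$. The next lemma is standard. Since equality may be absent, we prove it in the Appendix.

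\begin{lemma}\label{lem:standard}
\begin{itemize}
\item[$(i)$] A structure $B$ has a Mal'tsev polymorphism if, and only if, every pp-formula is rectangular on $B$.
\item[$(ii)$] It is decidable whether a given binary relation is pp-definable in a given structure.
\end{itemize}
\end{lemma}

\begin{theorem}[Bulatov and Dalmau \cite{BD}]\label{thm:BD}
If $B$ has a Mal'tsev polymorphism, then $\CSP(B)$ is in \Ptime.
\end{theorem}

A Mal'tsev operation preserves every singleton. So, for such a $B$, we can also test in polynomial time whether a given pp-formula holds of a given tuple.

For binary relations $\rho,\rho'$ on a set, let
\[ E(\rho,\rho') \ := \ \{\, y : \emptyset \neq \rho[y] \subseteq \rho'[y] \,\}. \]
A structure $B$ is \emph{closed} if $E(\rho,\rho')$ is one of its relations whenever $\rho$ and $\rho'$ are pp-definable in $B$. The \emph{closure} $A^*$ is the least closed expansion of $A$ by unary relations. It is obtained by adding missing sets $E(\rho,\rho')$, one at a time, for as long as possible.

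\begin{lemma}\label{lem:closure}
The structure $A^*$ is computable from $A$. Every pp-formula over $A^*$ is equivalent to an $h$-formula over $A$.
\end{lemma}
\begin{proof}
There are at most $2^{||A||}$ steps, and each is effective by Lemma~\ref{lem:standard}$(ii)$. The set $E(\rho,\rho')$ is defined by $\fap v'\,(\rho(v,v') \rightarrow \rho'(v,v'))$. By induction, every added relation is therefore defined by an $h$-formula over $A$.
\end{proof}

\section{The Tractable Case}

Throughout this section, we suppose that $B:=A^*$ has a Mal'tsev polymorphism. Whether two fibres coincide appears to depend on a long tuple of parameters. The following lemma shows that it can be read off from one element of the smaller fibre.

\begin{lemma}\label{lem:key}
Let $\varphi(\tuple{u},v)$ and $\psi(\tuple{u},v)$ be pp-formulae over $B$, where $v$ is a single variable and $\psi$ implies $\varphi$. We can find in polynomial time a unary relation $E$ of $B$ such that, for all $\tuple{x}$ and all $y \in \psi[\tuple{x}]$,
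\[ \varphi[\tuple{x}] = \psi[\tuple{x}] \quad \mbox{iff} \quad y \in E. \]
In particular, $\fap v\,(\varphi \rightarrow \psi)$ is equivalent to $\exists v\,(\psi \wedge E(v))$.
\end{lemma}
\begin{proof}
Let $\lambda_\varphi(v,v') := \exists \tuple{u}\,(\varphi(\tuple{u},v) \wedge \varphi(\tuple{u},v'))$, and define $\lambda_\psi$ likewise. These two binary relations can be computed with $2||B||^2$ applications of Theorem~\ref{thm:BD}. Put $E:=E(\lambda_\varphi,\lambda_\psi)$, which is a relation of $B$ because $B$ is closed.

Let $y \in \psi[\tuple{x}] \subseteq \varphi[\tuple{x}]$. The set $\lambda_\varphi[y]$ is the union of the fibres of $\varphi$ that contain $y$. By rectangularity, it equals $\varphi[\tuple{x}]$. In the same way, $\lambda_\psi[y]=\psi[\tuple{x}]$. Hence $y \in E$ iff $\varphi[\tuple{x}] \subseteq \psi[\tuple{x}]$. For the last claim, note that $\fap v\,(\varphi \rightarrow \psi)$ holds of $\tuple{x}$ iff $\emptyset \neq \psi[\tuple{x}]=\varphi[\tuple{x}]$.
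\end{proof}

\subsection{$h$-formulae}

\begin{proposition}\label{prop:h-easy}
If $A^*$ has a Mal'tsev polymorphism, then every $h$-formula over $A$ can be translated in polynomial time into an equivalent pp-formula over $A^*$. Consequently, every $h$-formula is rectangular on $A$, and $\HMC(A)$ is in \Ptime.
\end{proposition}
\begin{proof}
We work from the inside out, and need only consider $\fap v_1 \ldots v_q\,(\varphi \rightarrow \psi)$ where $\varphi$ and $\psi$ are already pp-formulae. Let $\varphi_j := \exists v_{j+1} \ldots v_q\,\varphi$ and $\psi_q := \varphi \wedge \psi$. For $j=q,\ldots,1$, let
\[ \psi_{j-1} \ := \ \exists v_j\,(\psi_j \wedge E_j(v_j)), \]
where $E_j$ is given by Lemma~\ref{lem:key} for $\varphi_j$, $\psi_j$ and the variable $v_j$. By downward induction and (\ref{eq:split}), $\psi_{j-1}$ is equivalent to $\fap v_j \ldots v_q\,(\varphi \rightarrow \psi)$. It therefore implies $\varphi_{j-1}$, as the next step requires.

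The formula $\psi_0$ consists of one copy each of $\varphi$ and $\psi$, together with $q$ quantifiers and $q$ atoms. So the whole translation has linearly many symbols. The two consequences follow from Lemma~\ref{lem:standard}$(i)$ and Theorem~\ref{thm:BD}.
\end{proof}

\subsection{Linear formulae}

A linear formula need not be rectangular, and so cannot in general be replaced by one pp-formula. A \emph{chain} is a sequence $\chi_1,\ldots,\chi_\ell$ of pp-formulae over $B$ in which each $\chi_{i+1}$ implies $\chi_i$. It \emph{represents} a formula $\varphi$ if $\varphi$ holds under exactly those assignments that satisfy an odd number of the $\chi_i$. This is a difference normal form, as in \cite{HMP}, but with no unions in its members. The point of the next proof is that quantification does not lengthen a chain.

\begin{proposition}\label{prop:lin-easy}
If $A^*$ has a Mal'tsev polymorphism, then $\LMC(A)$ is in \Ptime.
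\end{proposition}
\begin{proof}
We compute a chain for each subformula, reading the prefix from right to left. The final atom is represented by itself. Suppose that $\chi_1,\ldots,\chi_\ell$ represents $\varphi$. Then $\alpha \wedge \varphi$ is represented by $\alpha \wedge \chi_1,\ldots,\alpha \wedge \chi_\ell$, and $\neg\varphi$ by $\top,\chi_1,\ldots,\chi_\ell$.

Now consider $\exists v\,\varphi$. For each odd $i<\ell$, let $E_i$ be given by Lemma~\ref{lem:key} for $\chi_i$, $\chi_{i+1}$ and $v$. For $j=1,\ldots,\ell$, put
\[ \chi'_j \ := \ \exists v\,\Big(\chi_j \wedge \bigwedge_{i<j,\ i \ \mathrm{odd}} E_i(v)\Big). \]
Clearly this is a chain. To see that it represents $\exists v\,\varphi$, fix an assignment $\tuple{x}$ to the other variables. Write $Y_j:=\chi_j[\tuple{x}]$ and $Y_{\ell+1}:=\emptyset$, so that $Y_1 \supseteq \cdots \supseteq Y_{\ell+1}$. Then $\exists v\,\varphi$ holds iff $Y_i \neq Y_{i+1}$ for some odd $i \leq \ell$.

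If $y \in Y_j$ and $i<j$ is odd, then $y \in Y_{i+1}$. By the lemma, $y \in E_i$ iff $Y_i=Y_{i+1}$. Therefore
\[ \chi'_j \mbox{ holds} \quad \mbox{iff} \quad Y_j \neq \emptyset \mbox{ and } Y_i=Y_{i+1} \mbox{ for all odd } i<j. \]
Suppose that $\exists v\,\varphi$ holds, and let $i$ be the least odd index with $Y_i \neq Y_{i+1}$. Then $Y_i \neq \emptyset$, and the true members of the new chain are exactly $\chi'_1,\ldots,\chi'_i$. Their number is odd. Suppose instead that $\exists v\,\varphi$ fails. Then $\chi'_j$ holds iff $Y_j \neq \emptyset$, and the number of non-empty $Y_j$ is even. This proves the claim.

If the prefix has $n$ operators, then every chain has at most $n+1$ members. Each operator adds at most $n+1$ atoms and one quantifier to each member. All the formulae thus have polynomial size. At the end we have a chain of pp-sentences, and we count the true ones using Theorem~\ref{thm:BD}.
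\end{proof}

\section{The Hard Case}

We first interpret Boolean logic by $h$-formulae with parameters, then remove the parameters, and finally make the sentences linear.

\subsection{$h$-formulae}

\begin{lemma}\label{lem:order}
Suppose that some $h$-formula is not rectangular on $A$. Then there are an $h$-formula $\nu(\tuple{s},\tuple{v})$ and tuples $\tuple{0},\tuple{1}$ such that $\emptyset \neq \nu[\tuple{0}] \subsetneq \nu[\tuple{1}]$, and no fibre of $\nu$ lies strictly between these two.
\end{lemma}
\begin{proof}
Choose an $h$-formula $\varphi(\tuple{u},\tuple{v})$ and tuples $\tuple{x},\tuple{x}'$ such that $\varphi[\tuple{x}]$ meets $\varphi[\tuple{x}']$ but is not contained in it. Let $\nu(\tuple{u}\tuple{u}',\tuple{v}) := \varphi(\tuple{u},\tuple{v}) \wedge \varphi(\tuple{u}',\tuple{v})$. Then $\emptyset \neq \nu[\tuple{x}\tuple{x}'] \subsetneq \nu[\tuple{x}\tuple{x}]$. There are only finitely many fibres, so we may choose a pair with nothing between them.
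\end{proof}

With $\nu$ as in the lemma, the $h$-formula
\[ \tuple{s} \preceq \tuple{t} \ := \ \fap \tuple{v}\,(\nu(\tuple{s},\tuple{v}) \rightarrow \nu(\tuple{t},\tuple{v})) \]
says that $\emptyset \neq \nu[\tuple{s}] \subseteq \nu[\tuple{t}]$. Using further free variables $\tuple{z}_0,\tuple{z}_1$, define
\[
\begin{array}{rcl}
\Bit(\tuple{s}) & := & \tuple{z}_0 \preceq \tuple{s} \ \wedge\ \tuple{s} \preceq \tuple{z}_1, \\[2pt]
\Or(\tuple{s}_1,\tuple{s}_2,\tuple{s}_3) & := & \fap \tuple{t}\,\big((\tuple{s}_1 \preceq \tuple{t} \wedge \tuple{s}_2 \preceq \tuple{t} \wedge \tuple{s}_3 \preceq \tuple{t}) \rightarrow \tuple{z}_1 \preceq \tuple{t}\big), \\[2pt]
\Nand(\tuple{s},\tuple{s}') & := & \fap \tuple{t}\,\big((\tuple{z}_0 \preceq \tuple{t} \wedge \tuple{t} \preceq \tuple{s} \wedge \tuple{t} \preceq \tuple{s}') \rightarrow \tuple{t} \preceq \tuple{z}_0\big), \\[2pt]
\Var(\tuple{s},\tuple{s}') & := & \Bit(\tuple{s}) \wedge \Bit(\tuple{s}') \wedge \Or(\tuple{s},\tuple{s}',\tuple{s}') \wedge \Nand(\tuple{s},\tuple{s}').
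\end{array}
\]
Call a tuple a \emph{bit} of \emph{value} $0$ or $1$ if its fibre is $\nu[\tuple{0}]$ or $\nu[\tuple{1}]$, respectively.

\begin{lemma}\label{lem:bits}
Let $\tuple{z}_0,\tuple{z}_1$ be evaluated as $\tuple{0},\tuple{1}$. Then $\Or$ holds of three bits iff one of them has value $1$, and $\Var$ holds exactly of the pairs of bits with opposite values.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:order}, $\Bit$ defines the set of bits. For any three bits, the guard of $\Or$ is satisfied by $\tuple{t}=\tuple{1}$. If one of them has value $1$, then the guard implies $\tuple{1} \preceq \tuple{t}$. If all have value $0$, then $\tuple{t}=\tuple{0}$ is a counterexample.

Dually, for any two bits, the guard of $\Nand$ is satisfied by $\tuple{t}=\tuple{0}$. If one of them has value $0$, then the guard implies $\tuple{t} \preceq \tuple{0}$. If both have value $1$, then $\tuple{t}=\tuple{1}$ is a counterexample. The claim about $\Var$ follows.
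\end{proof}

The parameters $\tuple{0},\tuple{1}$ need not be definable, even up to automorphism. They can nevertheless be removed.

\begin{lemma}\label{lem:param}
For every tuple $\tuple{c}$ of $A$, there is an $h$-formula $o(\tuple{z})$ such that, for all $h$-formulae $\Phi(\tuple{z})$,
\[ A \models \Phi(\tuple{c}) \quad \mbox{iff} \quad A \models \fap \tuple{z}\,(o \rightarrow \Phi). \]
\end{lemma}
\begin{proof}
Only finitely many relations of the relevant arity contain $\tuple{c}$ and are defined by an $h$-formula. Let $o$ be the conjunction of one definition of each. Then $o$ holds of $\tuple{c}$, and implies every $h$-formula that holds of $\tuple{c}$.
\end{proof}

\subsection{Linear formulae}

A conjunction of two linear formulae is in general not linear. For $h$-formulae, however, we can play the two games one after the other. This works because the guard of $\fap$ is satisfiable, so that the universal player cannot be forced out of the first game.

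\begin{lemma}\label{lem:prefix}
For every $h$-formula $\varphi$ there is a prefix $P_\varphi$ such that $P_\varphi\,\theta \equiv \varphi \wedge \theta$ for every formula $\theta$ in which no variable quantified by $P_\varphi$ is free.
\end{lemma}
\begin{proof}
We rename bound variables as we go, so that every quantifier binds a fresh variable. For an atom $\alpha$, let $P_\alpha$ be the operator $\alpha\,\wedge$. Let $P_{\varphi \wedge \psi}:=P_\varphi P_\psi$ and $P_{\exists v \varphi}:=\exists v\,P_\varphi$. For $\chi=\fap \tuple{v}\,(\varphi(\tuple{v}) \rightarrow \psi(\tuple{v}))$, where other free variables are suppressed, let
\begin{equation}\label{eq:prefix}
P_\chi \ := \ \exists \tuple{w}\ P_{\varphi(\tuple{w})}\ \neg\ \exists \tuple{v}\ P_{\varphi(\tuple{v})}\ \neg\ P_{\psi(\tuple{v})}.
\end{equation}
By induction, $P_\chi\,\theta$ is equivalent to
\[ \exists \tuple{w}\,\varphi(\tuple{w}) \ \wedge\ \forall \tuple{v}\,\big(\varphi(\tuple{v}) \rightarrow (\psi(\tuple{v}) \wedge \theta)\big). \]
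The first conjunct ensures that some $\tuple{v}$ satisfies $\varphi$, and $\tuple{v}$ is not free in $\theta$. So this is equivalent to $\chi \wedge \theta$. The other cases are immediate.
\end{proof}

Let $N(\varphi)$ be the number of negations in $P_\varphi$. To keep this number small, we check many instances of one formula in parallel.

\begin{lemma}\label{lem:parallel}
Fix an $h$-formula $\varphi$. From any $n \geq 1$ substitution instances of $\varphi$, we can compute in polynomial time an $h$-formula $\varphi^{(n)}$ equivalent to their conjunction, such that $N(\varphi^{(n)})=N(\varphi)$ and $P_{\varphi^{(n)}}$ has $O(n)$ operators.
\end{lemma}
\begin{proof}
Give the instances disjoint bound variables. For an atom, take the conjunction of its $n$ instances. Then put
\[
\begin{array}{rcl}
(\varphi \wedge \psi)^{(n)} & := & \varphi^{(n)} \wedge \psi^{(n)}, \\
(\exists v\,\varphi)^{(n)} & := & \exists v_1 \ldots v_n\,\varphi^{(n)}, \\
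(\fap \tuple{v}\,(\varphi \rightarrow \psi))^{(n)} & := & \fap \tuple{v}_1 \ldots \tuple{v}_n\,(\varphi^{(n)} \rightarrow \psi^{(n)}).
\end{array}
\]
The last clause is correct because a product $\prod X_i$ is non-empty and contained in $\prod Y_i$ iff each $X_i$ is non-empty and contained in $Y_i$. The two bounds follow by induction on $\varphi$.
\end{proof}

\begin{proposition}\label{prop:hard}
If some $h$-formula is not rectangular on $A$, then $\HMC(A)$ and $\LMC(A)$ are \Pspace-complete. Moreover, there is a constant $c$ such that, for every $j \geq 1$, the restriction of $\LMC(A)$ to sentences with at most $cj$ negations is $\Sigma_j^p$-hard.
\end{proposition}
\begin{proof}
We reduce from quantified Boolean formulae with a matrix in 3-CNF. This problem is \Pspace-complete, and is $\Sigma_j^p$-hard with at most $j+1$ quantifier blocks \cite{Stockmeyer,Wrathall}. Let $F$ be an instance with $b$ blocks.

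For each propositional variable $p$, take tuples of variables $\tuple{s}_p$ and $\tuple{s}_{\neg p}$. For each block, let $\tuple{s}$ list the tuples of its literals, and let $G$ be the conjunction of $\Var(\tuple{s}_p,\tuple{s}_{\neg p})$ over its variables $p$. Replace the block by $\exists \tuple{s}\,(G \wedge \cdots)$ if it is existential, and by $\fap \tuple{s}\,(G \rightarrow \cdots)$ if it is universal. Replace the matrix by the conjunction of $\Or(\tuple{s}_{l_1},\tuple{s}_{l_2},\tuple{s}_{l_3})$ over its clauses $l_1 \vee l_2 \vee l_3$. Write each of these $b+1$ conjunctions in the form given by Lemma~\ref{lem:parallel}.

The result is an $h$-formula $\Phi(\tuple{z}_0,\tuple{z}_1)$. By Lemma~\ref{lem:bits}, the solutions of each $G$ encode exactly the truth assignments to its block. Hence $\Phi(\tuple{0},\tuple{1})$ holds iff $F$ is true. Take the fixed formula $o$ of Lemma~\ref{lem:param} for the tuple $(\tuple{0},\tuple{1})$. Then
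\[ \Psi \ := \ \fap \tuple{z}_0\tuple{z}_1\,(o \rightarrow \Phi) \]
is an $h$-sentence that holds in $A$ iff $F$ is true. By Lemma~\ref{lem:prefix}, the linear sentence $P_\Psi\top$ is equivalent to $\Psi$.

In (\ref{eq:prefix}), only the guard is duplicated. So $P_\Psi$ consists of two copies of $P_o$, at most two copies of each $P_G$, and one copy of the prefix for the matrix, together with linearly many quantifiers and at most $2b+2$ further negations. By Lemma~\ref{lem:parallel}, it is computable in polynomial time and contains $O(b+1)$ negations, with a constant that depends only on $A$.
\end{proof}

\section{The Classification}

\subsection{Dichotomy}

\begin{theorem}\label{thm:main}
For every finite relational structure $A$, with or without equality, the following are equivalent, and it is decidable whether they hold.
\begin{itemize}
\item[$(i)$] The closure $A^*$ has a Mal'tsev polymorphism.
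\item[$(ii)$] Every $h$-formula is rectangular on $A$.
\end{itemize}
If they hold, then $\LMC(A)$ and $\HMC(A)$ are in \Ptime. Otherwise, both problems are \Pspace-complete, and $\LMC(A)$ is $\Sigma_j^p$-hard already for sentences with $O(j)$ negations.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:h-easy} shows that $(i)$ implies $(ii)$. If $(ii)$ holds, then every pp-formula is rectangular on $A^*$ by Lemma~\ref{lem:closure}, and $(i)$ follows from Lemma~\ref{lem:standard}$(i)$. To decide $(i)$, compute $A^*$ and try all ternary operations. The complexities are given by Propositions~\ref{prop:h-easy}, \ref{prop:lin-easy} and \ref{prop:hard}.
\end{proof}

We call a structure that satisfies these conditions \emph{$h$-rectangular}.

\subsection{Reduced powers}\label{sec:stable}

Let $A$ have equality, and let $M:=A^\omega/\mathrm{Fin}$ be its reduced power by the filter of cofinite sets. We use two results of Palyutin \cite{Palyutin}; for recent accounts, see \cite[Section 2]{DFV} and \cite[Section 2]{FGT}.
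\begin{itemize}
\item[(a)] An $h$-formula holds of a tuple of $M$ iff it holds in $A$ at all but finitely many coordinates.
\item[(b)] In $M$, every first-order formula is equivalent to a Boolean combination of $h$-formulae.
\end{itemize}
The connection between stability and rectangular $h$-formulae also goes back to Palyutin, and we repeat the short argument. What Theorem~\ref{thm:main} adds is the complexity and the decision procedure.

\begin{corollary}
Let $A$ be a finite structure with equality. If the theory of $A^\omega/\mathrm{Fin}$ is stable, then $\LMC(A)$ is in \Ptime, and otherwise it is \Pspace-complete. It is decidable which case applies.
\end{corollary}
\begin{proof}
We show that $M$ is stable iff $A$ is $h$-rectangular. Rectangularity of $\varphi$ is the implication from $\varphi(\tuple{x},\tuple{y})$, $\varphi(\tuple{x}',\tuple{y})$ and $\varphi(\tuple{x},\tuple{y}')$ to $\varphi(\tuple{x}',\tuple{y}')$. For an $h$-formula, it passes from $A$ to $M$ by (a). A rectangular formula cannot have the order property, which requires distinct fibres that meet. Boolean combinations of stable formulae are stable, so $M$ is stable by (b).

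Conversely, suppose that $A$ is not $h$-rectangular, and take $\preceq$, $\tuple{0}$ and $\tuple{1}$ from Section 4. Let $\tuple{s}_k$ be the sequence that is $\tuple{0}$ at the multiples of $2^k$ and $\tuple{1}$ elsewhere. By (a), $\tuple{s}_k \preceq \tuple{s}_l$ holds in $M$ iff $k \leq l$. So $M$ is unstable.
\end{proof}

\section{Particular Classes of Structures}

Since $E(\rho,\rho')=E(\rho,\rho \cap \rho')$, we may always assume that $\rho' \subseteq \rho$. In that case $E(\rho,\rho')=\{y : \emptyset \neq \rho'[y]=\rho[y]\}$.

\subsection{Small structures and graphs}

\begin{proposition}\label{prop:three}
If $||A|| \leq 3$, then $A$ is $h$-rectangular iff it has a Mal'tsev polymorphism.
\end{proposition}
\begin{proof}
One direction is trivial. For the other, it suffices to show that a Mal'tsev operation $m$ that preserves $\rho' \subseteq \rho$ also preserves $E:=E(\rho,\rho')$. Suppose that $m$ maps a triple from $E$ to some $z \notin E$. As $|E| \leq 2$, the triple uses exactly two elements $x,y$. Since $m$ preserves $\rho'$, we have $\emptyset \neq \rho'[z] \subsetneq \rho[z]$.

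If $\rho[z]$ met $\rho[x]$, then $\rho[z]=\rho[x]=\rho'[x]$ by rectangularity. Then $\rho'[z]$ would meet $\rho'[x]$, and so equal $\rho[z]$, which it does not. Thus $\rho[z]$ is disjoint from $\rho[x]$, and likewise from $\rho[y]$. A common element of $\rho[x]$ and $\rho[y]$ would lie in $\rho[z]$, so these two are disjoint as well. But $\rho[z]$ has at least two elements, giving $||A|| \geq 4$.
\end{proof}

For graphs, we recover the list found by Dyer and Greenhill \cite{DG} for counting homomorphisms.

\begin{proposition}
Let $G$ be an undirected graph, possibly with loops. If each component of $G$ is a single vertex, a complete bipartite graph, or a complete graph with all loops, then $\LMC(G)$ and $\LMC(G,=)$ are in \Ptime. Otherwise, both are \Pspace-complete.
\end{proposition}
\begin{proof}
The edge relation is rectangular iff the ends of every walk of length three are adjacent. This holds iff the ends of every odd walk are adjacent, that is, iff the components are as listed. Hardness in the other cases follows from Theorem~\ref{thm:main}.

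Suppose that the edge relation is rectangular, and write $x \sim y$ if $x$ and $y$ have the same neighbours. Let $m(x,y,z):=z$ if $x=y$, or if $x \sim y \not\sim z$; let $m(x,y,z):=x$ otherwise. This is a Mal'tsev operation, and it preserves equality and all unary relations. Its value is $\sim$-equivalent to $z$ when $x \sim y$, and equals $x$ when $x \not\sim y$. For edges $xx'$ and $yy'$, rectangularity gives $x \sim y$ iff $x' \sim y'$. Hence $m$ preserves edges, and is a polymorphism of both closures.
\end{proof}

\subsection{A family on which equality matters}

Let $Z(n_0,n_1,n_2)$ have a universe made up of three non-empty \emph{blocks}, of sizes $n_0,n_1,n_2$. Write $\bar{x} \in \mathbb{Z}_3$ for the index of the block of $x$. The only relation is
\[ R \ := \ \{(x,y,z) : \bar{x}+\bar{y}+\bar{z}=1\}. \]
Call a relation \emph{affine} if it is empty or is the full preimage of an affine subspace of some $\mathbb{Z}_3^k$. Define $m(x,x,z):=z$ and $m(x,z,z):=x$, and for all other triples let $m(x,y,z)$ be any element of the block $\bar{x}-\bar{y}+\bar{z}$. This Mal'tsev operation preserves equality and all affine relations.

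\begin{proposition}\label{prop:Z}
Let $Z:=Z(n_0,n_1,n_2)$. Then $Z$ is always $h$-rectangular, while $(Z,=)$ is $h$-rectangular iff the number of one-element blocks is not two.
\end{proposition}
\begin{proof}
Let $S$ be the union of the one-element blocks. It is affine unless there are exactly two of them. Suppose that equality is absent or that $S$ is affine. We show by induction that every set added in the closure is affine, so that $m$ is a polymorphism of the closure.

Eliminate equalities by substitution. We see that a pp-definable set is affine, and that a pp-definable binary relation is either affine or, if equality is present, the identity on an affine set. Take such relations $\rho' \subseteq \rho$, and let $D$ be the projection of $\rho'$ to its first coordinate, which is affine.
\begin{itemize}
\item If $\rho$ is an identity relation, then $E(\rho,\rho')=D$.
\item If both are affine, then $E(\rho,\rho')$ is $D$ or $\emptyset$, because the non-empty fibres of an affine subspace all have the same dimension.
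\item If $\rho$ is affine and $\rho'$ is the identity on $D$, then either each non-empty fibre of $\rho$ is the whole universe, or each is a single block. So $E(\rho,\rho')$ is $\emptyset$ or $D \cap S$.
\end{itemize}

Now suppose that equality is present and that the one-element blocks are those with indices $i$ and $j$. Let $l$ be the third index. The formula $\exists w w'\,(R(v,w,w') \wedge R(v',w,w'))$ defines the relation $\approx$ of lying in the same block, and $E(\approx,=)=S$. So
\[ S(v) \wedge S(v') \wedge \exists w\,(S(w) \wedge R(v,v',w)) \]
is a pp-formula over the closure. It holds of the pairs from $S$ whose indices do not sum to $1-l$. The sums $2i$, $i+j$ and $2j$ are distinct, and $i+j=-l$. Exactly one of the four pairs is therefore excluded, and the formula is not rectangular.
\end{proof}

In particular, the four-element structure $(Z(1,1,2),=)$ has a Mal'tsev polymorphism. Its \QCSP\ is in \Ptime\ \cite{BBCJK}, and so is its containment problem for pp-formulae (see \cite{BCV}). Yet $\LMC$ is \Pspace-complete on this structure, and drops to \Ptime\ when equality is removed. By Proposition~\ref{prop:three}, no smaller Mal'tsev structure fails to be $h$-rectangular.

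\subsection{Comparison with counting}

A structure with equality is \emph{strongly balanced} if, for every pp-definable relation $\varphi(\tuple{u},\tuple{v},\tuple{w})$, the matrix $W(\tuple{x},\tuple{y}):=|\{\tuple{z} : \varphi(\tuple{x},\tuple{y},\tuple{z})\}|$ satisfies
\begin{equation}\label{eq:rank}
W(\tuple{x},\tuple{y})\,W(\tuple{x}',\tuple{y}') \ = \ W(\tuple{x},\tuple{y}')\,W(\tuple{x}',\tuple{y})
\end{equation}
whenever $W(\tuple{x},\tuple{y})$, $W(\tuple{x},\tuple{y}')$ and $W(\tuple{x}',\tuple{y})$ are positive. The counting \CSP\ is solvable in polynomial time on strongly balanced structures, and is $\#\Ptime$-complete on all others \cite{BulatovCounting,DR}. The next proof uses interpolation of a kind that is standard in that area.

\begin{proposition}
Among finite structures with equality, the $h$-rectangular structures properly include the strongly balanced ones, and are properly included in those with a Mal'tsev polymorphism.
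\end{proposition}
\begin{proof}
The second inclusion is clear, and is proper by Proposition~\ref{prop:Z}. The same proposition shows that $(Z(2,2,3),=)$ is $h$-rectangular. It is not strongly balanced, since the matrix of $R$ has a submatrix with rows $(2,2)$ and $(2,3)$. It remains to show that a strongly balanced $A$ is $h$-rectangular.

Let $\mathcal{F}$ be a set of non-negative real functions, of various arities, on $|A|$. A \emph{sum-product} over $\mathcal{F}$ is formed by multiplying members of $\mathcal{F}$, applied to tuples of variables, and summing over some of the variables. Call $\mathcal{F}$ \emph{balanced} if every sum-product, viewed as a matrix in any way, satisfies condition (\ref{eq:rank}). The indicator functions of the relations of $A$ form a balanced set. A balanced set remains so when we add any of the following.
\begin{itemize}
\item[1.] A sum-product over $\mathcal{F}$. This follows by substitution.
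\item[2.] The function $f^t$, for $f \in \mathcal{F}$ and real $t$, where $f^t$ is $0$ wherever $f$ is. Indeed, consider a matrix $W_t$ that uses $f^t$. Its positive entries are in the same positions for all $t$. The difference between the two sides of (\ref{eq:rank}) is a linear combination of exponentials $a^t$ with $a>0$. It vanishes at all positive integers $t$, where $W_t$ is a sum-product over $\mathcal{F}$. By the Vandermonde determinant, it vanishes identically.
\item[3.] The indicator of $\{f=1\}$, for $f \in \mathcal{F}$ with $f \leq 1$. For this, let $t \rightarrow \infty$ in the previous item.
\end{itemize}
Let $\rho' \subseteq \rho$ be pp-definable from relations whose indicators lie in $\mathcal{F}$. Items 1 and 2, with $t=0$, give the indicators of $\rho$ and $\rho'$. They then give $g(y):=|\rho[y]|$, $g'(y):=|\rho'[y]|$ and $g'g^{-1} \leq 1$. Item 3 gives the indicator of $E(\rho,\rho')$.

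By induction, the indicators of the relations of $A^*$ form a balanced set. Apply (\ref{eq:rank}) to the number of witnesses of a prenex pp-formula over $A^*$. If three of the entries are positive, then so is the fourth, and the formula is rectangular. Lemma~\ref{lem:standard}$(i)$ completes the proof.
\end{proof}

\section{Further Work}

On a structure that is not $h$-rectangular, linear sentences with $k$ negations can be evaluated in $\Sigma_{k+1}^p$, and we have shown hardness for a level proportional to $k$. We have not determined the exact level. The case $k=1$ is the subject of \cite{BCV}.

One may also bound the number of negations and drop linearity, as in \cite{HMP}. Unless $\Ptime=\NP$, Theorem~\ref{thm:main} shows that a finite structure must be $h$-rectangular if all of these fragments are to be tractable on it. We have not shown that this suffices. Our algorithm relies on the members of a chain being nested, and a conjunction of two negated subformulae destroys this.

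Finally, the procedure for computing $A^*$ is far from efficient, and the complexity of recognising $h$-rectangular structures remains to be found.

\section{Appendix: Proof of Lemma~\ref{lem:standard}}

The \emph{canonical query} of a structure $C$ has one variable for each element of $C$, and is the conjunction of all the atoms true in $C$. Its satisfying assignments in $B$ are the homomorphisms $C \rightarrow B$.

\medskip\noindent
$(i)$ A polymorphism preserves every pp-definable relation. A Mal'tsev operation maps the three tuples $(\tuple{x}',\tuple{y})$, $(\tuple{x},\tuple{y})$, $(\tuple{x},\tuple{y}')$ to $(\tuple{x}',\tuple{y}')$. This gives rectangularity.

For the converse, take the canonical query of $B^3$. Let $\tuple{u}$ be the variables indexed by the triples $(x,x,y)$, including those with $x=y$. Let $\tuple{v}$ be the variables indexed by the triples $(x,y,y)$ with $x \neq y$. Quantify all other variables existentially, to obtain $\varphi(\tuple{u},\tuple{v})$. For either $\tuple{u}$ or $\tuple{v}$, write $\tuple{f}$ for the assignment that gives each variable the first entry of its index, and $\tuple{l}$ for the one that gives it the last entry. The three projections show that $\varphi$ holds of $(\tuple{f},\tuple{f})$, $(\tuple{f},\tuple{l})$ and $(\tuple{l},\tuple{l})$. By rectangularity, it holds of $(\tuple{l},\tuple{f})$. A witnessing assignment is a Mal'tsev polymorphism.

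\medskip\noindent
$(ii)$ The empty relation is pp-definable iff the conjunction of the atoms $R(v,\ldots,v)$, over all relations $R$ of $B$, is unsatisfiable.

For non-empty $\rho$, let $c,c' \in B^\rho$ be its two columns. Let $L$ be the structure on $\{0,1\}$ in which every relation symbol is interpreted as the full relation. Take the canonical query of $B^\rho \times L$, and quantify all variables except those of the distinct elements $(c,0)$ and $(c',1)$. The projections show that the resulting pp-formula $\theta$ holds on $\rho$.

Any pp-formula that holds on $\rho$ holds of $(c,c')$ in $B^\rho$ and of $(0,1)$ in $L$. It therefore holds of the corresponding pair in the product, and so is implied by $\theta$. Thus $\rho$ is pp-definable iff it is defined by $\theta$. \hfill$\Box$

\end{document}
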